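# CoT Information beyond Realizability: Sharp Thresholds for Agnostic Learning under Chain-of-Thought Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoT information $I$ of Altabaa, Montasser and Lafferty measures the value of reasoning traces that some hypothesis reproduces exactly. We determine the minimax sample complexity when the best hypothesis fails to reproduce an arbitrary $\eta$ fraction of them. For classes of dimension $d$ and excess end-to-end error $\epsilon$, it is of order $d$, then $d+1/\epsilon^2$, then $d/\epsilon^2$, and finally infinite. The transitions occur exactly at $\eta=(1-e^{-I})/2$, $1-e^{-I/2}$ and $1-e^{-I}$. At the middle threshold the rate is $d/\epsilon^{4/3}+1/\epsilon^2$, which a voting rule attains and no proper learner does. For finite classes we also identify the leading constant, a divergence that reduces to $I$ at $\eta=0$. Past the first threshold, every rule that trades off empirical CoT risk against empirical end-to-end risk needs order $d/\epsilon^2$ examples.

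## 1 Introduction

Chain-of-thought (CoT) supervision shows a learner the reasoning behind each answer. Altabaa, Montasser and Lafferty (2025), henceforth AML, quantified its benefit through the *CoT information* $I$. If some hypothesis reproduces every trace, then roughly $d/I$ examples suffice, where $d$ measures the size of the class. This can be far fewer than the $d/\epsilon$ needed with answers alone.

Collected traces are rarely so uniform. Suppose five annotators solve word problems, each by a different method, and the best hypothesis follows one of them. It answers well, yet it fails to reproduce 80% of the traces. Suppose also that hypotheses with substantially different answers share its trace on at most 1% of the inputs. Are the traces still useful?

AML's agnostic guarantee can be vacuous in this situation. They ask for agnostic lower bounds, and they propose learning rules that balance the CoT error against the end-to-end error. They also suggest viewing a CoT class as a code.

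We settle the first question in the minimax sense by taking up the last suggestion. The observed traces form a corrupted codeword, and the CoT information acts as a minimum distance. The learner can decode the traces to a list and use the answers only to choose from it. In the example, this needs order $d+1/\epsilon^2$ examples, whereas balancing rules can need order $d/\epsilon^2$. The advantage persists until 90% of the traces are missed, and no learner can extend it further.

**Organization.** Section 2 gives the model and the main result. Section 3 introduces the residual CoT information and proves a sharp bound for finite classes. Section 4 gives upper bounds for infinite classes, and Section 5 gives matching lower bounds. Section 6 discusses related work and open questions. The remaining proofs are in the appendices.

## 2 Preliminaries: A Model of Learning from Imperfect Traces

A CoT class $\mathcal H$ consists of functions $h:\mathcal X\to\mathcal Y\times\mathcal Z$, each returning an answer $h^{\rm e2e}(x)$ and a trace. Examples $(x,y,z)$ are drawn i.i.d. from an unknown distribution $P$. The two risks are
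$$L^{\rm e2e}(h)=P[h^{\rm e2e}(x)\ne y],\qquad L^{\rm CoT}(h)=P[h(x)\ne(y,z)].$$
Let $A_h=\{(x,y,z):h(x)=(y,z)\}$. The *dimension* of $\mathcal H$ is the VC dimension of $\{A_h:h\in\mathcal H\}$, which is that of AML's CoT loss class. We make the usual measurability assumptions. Throughout, logarithms are natural, $\delta\le1/8$, and $\ell=\log(1/\delta)$.

**Definition 1 (CoT information; AML).** For $h\in\mathcal H$, and with $\inf\emptyset=\infty$,
$$\mathcal I_h(\epsilon)=\inf\big\{-\log P[g(x)=h(x)]\;:\;g\in\mathcal H,\ P[g^{\rm e2e}(x)\ne h^{\rm e2e}(x)]>\epsilon\big\}.$$

**Definition 2 (Minimax sample complexity).** Fix $\eta\in(0,1)$, $I\in(0,\infty)$ and $\epsilon>0$. A distribution $P$ is *admissible* for $\mathcal H$ if some minimizer $h^\star\in\mathcal H$ of $L^{\rm e2e}$ satisfies
$$L^{\rm CoT}(h^\star)\le\eta\qquad\text{and}\qquad \mathcal I_{h^\star}(\epsilon/2)\ge I.$$
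A learner *succeeds* if, on every admissible $P$, it returns with probability at least $1-\delta$ a predictor with end-to-end risk at most $L^{\rm e2e}(h^\star)+\epsilon$. It may be randomized and improper. Let $m_d$ be the least sample size at which every class of dimension at most $d$ has a successful learner. Define $m'_N$ in the same way for classes with at most $N$ members.

Nothing is assumed about the examples that $h^\star$ fails to reproduce. We write
$$\alpha=1-\eta,\qquad\beta=e^{-I},\qquad\Delta=\alpha^2-\beta.$$
Call $g$ *good* if $P[g(x)=h^\star(x)]>\beta$. This holds in particular when $P(A_g\cap A_{h^\star})>\beta$. By Definition 1,
$$g\text{ good}\ \Longrightarrow\ L^{\rm e2e}(g)\le L^{\rm e2e}(h^\star)+\epsilon/2.\tag{1}$$

**Result 1 (Sharp thresholds).** *Fix $\eta$ and $I$. For all $d\ge1$ and all sufficiently small $\epsilon$, the order of $m_d$ is as follows. The constants, and the bound on $\epsilon$, depend only on $\eta$ and $I$.*

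| CoT risk of $h^\star$ | Order of $m_d$ |
|---|---|
| $\eta<(1-e^{-I})/2$ | $d+\ell$ |
| $(1-e^{-I})/2\le\eta<1-e^{-I/2}$ | $d+\ell/\epsilon^2$ |
| $\eta=1-e^{-I/2}$ | $d/\epsilon^{4/3}+\ell/\epsilon^2$ |
| $1-e^{-I/2}<\eta<1-e^{-I}$ | $(d+\ell)/\epsilon^2$ |
| $\eta\ge1-e^{-I}$ | $\infty$ |

This follows by combining Results 3, 4 and 5. In the introductory example, $\beta=0.01$ and the thresholds are $0.495$, $0.9$ and $0.99$.

### 2.1 Interlude: The reach of CoT risk minimization

AML show that minimizing the empirical CoT risk succeeds with $O((d+\ell)/\mathcal I^{\rm ag}(\epsilon)^2)$ examples. Here $\mathcal I^{\rm ag}(\epsilon)$ is the infimum of the excess CoT risk over hypotheses with excess end-to-end risk at least $\epsilon$.

A hypothesis $h$ that is not good has $P(A_h)\le\beta+\eta$. Hence $\mathcal I^{\rm ag}(\epsilon)\ge1-\beta-2\eta$, and their bound gives the upper bound in the first row. This is the unique decoding regime. Beyond it, a bad hypothesis can fit the traces better than $h^\star$, so that $\mathcal I^{\rm ag}(\epsilon)=0$. The other rows require different learners.

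## 3 Key Idea: The Residual CoT Information

Suppose $h^\star$ matches an $\alpha$ fraction of the examples. On those examples, a hypothesis that is not good matches with probability at most $\beta/\alpha$. The gap between these two rates is the signal that survives corruption. Let $\mathrm{kl}(a\|b)$ be the relative entropy between Bernoulli laws with means $a$ and $b$.

**Definition 3 (Residual CoT information).** For $\alpha^2>\beta$, let
$$J=\mathrm{kl}(\alpha\,\|\,\beta/\alpha).$$

As $\eta\to0$, $J$ tends to $I$. It vanishes as $\eta\to1-e^{-I/2}$, which is the Johnson radius of coding theory.

### 3.1 Sharp sample complexity for finite classes

For realizable data, AML obtain the bound $(\log N+\ell)/I$. The next result replaces $I$ by $J$. Result 5 shows that the coefficient $1/J$ is optimal as $\epsilon\to0$.

**Result 2 (Finite classes).** *Let $\alpha^2>\beta$ and $0<\zeta\le1$. There is a constant $C=C(\eta,I,\zeta)$ such that, for $\epsilon\le1$,*
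$$m'_N\le(1+\zeta)\frac{\log N}{J}+\frac{C\ell}{\epsilon^2}.$$

*Proof.* Put $\theta=\beta/\alpha$ and $\rho=(\alpha-\theta)/(1-\theta)\in(0,1)$. Start with uniform weights $w_1$ on $\mathcal H$. Let $p_t$ be the $w_t$-mass of the hypotheses that match example $t$, and set
$$w_{t+1}(h)=w_t(h)\Big(1-\rho+\rho\,\frac{\mathbf 1[h(x_t)=(y_t,z_t)]}{p_t}\Big).$$
If $p_t=0$, leave the weights unchanged. This is the Soft-Bayes update of Orseau, Lattimore and Legg (2017). It gives more credit for matching a trace that few hypotheses predict.

The function $\phi(p)=\log(1-\rho+\rho/p)$ is convex, with $\phi(\theta)=\log(\alpha/\theta)$ and $\phi'(\theta)=-\mu$, where $\mu=\rho/\beta$. Let $s_t$ indicate that $h^\star$ matches example $t$. Bounding $\phi$ below by its tangent at $\theta$ gives
$$\log\frac{w_{t+1}(h^\star)}{w_t(h^\star)}\ \ge\ \xi_t:=(1-s_t)\log(1-\rho)+s_t\Big(\log\frac\alpha\theta+\mu\theta-\mu p_t\Big).$$

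Let $G$ be the set of good hypotheses, and let $\mathbb E_t$ denote expectation given the first $t-1$ examples. Then $\mathbb E_ts_t\ge\alpha$ and
$$\mathbb E_t[s_tp_t]=\sum_hw_t(h)P(A_h\cap A_{h^\star})\le\beta+w_t(G).$$
We have $\log(\alpha/\theta)+\mu\theta>\log(1-\rho)$, $1-\rho=(1-\alpha)/(1-\theta)$ and $\alpha\theta=\beta$. Therefore
$$\mathbb E_t\xi_t\ge J-\mu\,w_t(G).$$

Since $w_{n+1}(h^\star)\le1$, we have $\sum_{t\le n}\xi_t\le\log N$. The $\xi_t$ are bounded in terms of $\eta$ and $I$. By Azuma's inequality, with probability at least $1-\delta/3$, the average $\bar w$ of $w_1,\dots,w_n$ satisfies
$$\mu\,\bar w(G)\ge J-\frac{\log N}{n}-B\sqrt{\ell/n},\qquad B=B(\eta,I).$$
For $n\ge(1+\zeta)\log N/J+C'\ell$ with $C'$ large, the right side is at least $\zeta J/4$.

Draw $k=\lceil(4\mu/\zeta J)\log(3/\delta)\rceil$ hypotheses from $\bar w$. With probability at least $1-\delta/3$, one of them is good. Return the one with the least end-to-end error on $O(\log(k/\delta)/\epsilon^2)$ fresh examples. By Hoeffding's inequality, this selection loses at most $\epsilon/2$ with probability at least $1-\delta/3$. Now apply (1). ∎

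## 4 Guarantees under Imperfect Traces: Upper Bounds

### 4.1 Infinite classes: Adapting to the noise level

The parameters $\eta$ and $I$ depend on the unknown distribution. Away from the middle threshold, the learner does not need to know them.

**Result 3 (Adaptive learning).** *Let $\mathcal H$ have dimension at most $d$, where $d\ge1$. There are a universal constant $C$ and a proper learner, given only $\delta$ and $2n$ examples, with the following property. Put $\tau=C\sqrt{(d+\ell)/n}$. For every $P$, with probability at least $1-\delta$, its output $\hat h$ satisfies, for all $h\in\mathcal H$ and $\epsilon>0$,*
$$L^{\rm e2e}(\hat h)\le L^{\rm e2e}(h)+\epsilon+\begin{cases}0&\text{if }2a-1-b>4\tau,\\[3pt] C\sqrt{\big(\log\frac1{a^2-b}+\ell\big)/n}&\text{if }a^2-b>4\tau,\\[3pt] C\sqrt{\big(d\log\frac2{a-b}+\ell\big)/n}&\text{if }a-b>4\tau,\end{cases}$$
*where $a=1-L^{\rm CoT}(h)$ and $b=\exp(-\mathcal I_h(\epsilon))$.*

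Taking $h=h^\star$ and accuracy $\epsilon/2$ gives the upper bounds in rows one, two and four of Result 1. The proof is in Appendix A.1.

### 4.2 The critical window

Near $\Delta=0$, the list of plausible hypotheses can be long. In that case, however, its members must share the observed traces almost evenly and otherwise disagree with one another. A vote over their complete outputs then predicts the data well. Define
$$\Psi=\begin{cases}\Delta^{-2}&\text{if }\Delta\ge\epsilon^{2/3},\\ \epsilon^{-4/3}&\text{if }|\Delta|<\epsilon^{2/3},\\ |\Delta|/\epsilon^2&\text{if }\Delta\le-\epsilon^{2/3}.\end{cases}$$

**Result 4 (Learning by voting).** *If $\alpha\ge\beta+c$ with $c>0$, and $\epsilon\le1$, then*
$$m_d=O(d\Psi+\ell/\epsilon^2),$$
*with a constant depending only on $c$.*

The learner is given $\alpha$ and $\beta$. The proof is in Appendix A.2.

## 5 Information-Theoretic Lower Bounds

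All of the lower bounds use binary answers. The first matches Result 4 uniformly across the critical window.

**Result 5 (Lower bounds for all learners).**

1. *If $\beta+c\le\alpha\le(1+\beta)/2$ with $c>0$, then $m_d=\Omega(d\Psi+\ell/\epsilon^2)$.*
2. *If $\alpha>(1+\beta)/2$, then $m_d=\Omega(d+\ell)$.*
3. *If $\alpha\le\beta$, then $m_1=\infty$.*
4. *If $\alpha^2>\beta$, then $\liminf_{N\to\infty}m'_N/\log N\ge1/(J+O(\epsilon))$.*

*These hold for all sufficiently small $\epsilon$. The constants, and the bound on $\epsilon$, depend only on $I$ and $c$ in part 1, and only on $\eta$ and $I$ otherwise.*

The exponent $4/3$ comes from a trade-off. The hard distribution devotes a $\kappa$ fraction of its inputs to noisy answers, which reveal information of order $\epsilon^2/\kappa$ per example. At $\Delta=0$, this forces the remaining traces to reveal information of order $\kappa^2$. The sum is smallest at $\kappa=\epsilon^{2/3}$.

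The next result rules out two natural families of learners. Say that $g$ *dominates* $h$ on a sample if neither of its two empirical risks is larger and one is smaller. A rule that minimizes a strictly increasing function of the two empirical risks returns an undominated hypothesis, however that function is tuned.

**Result 6 (Limits of balancing and of proper learning).**

1. *Let $\eta>(1-e^{-I})/2$. There are $C,c>0$, depending on $\eta$ and $I$, such that the following holds for $d\ge C$ and $\epsilon\le c$. Some class of dimension at most $d$ has an admissible distribution with $\mathcal I^{\rm ag}(\epsilon)=0$ on which, for each sample size $C\le m\le cd/\epsilon^2$, with probability at least $1/2$ every undominated hypothesis has excess end-to-end risk $2\epsilon$.*
2. *Let $\eta=1-e^{-I/2}$, $d\ge10$, and let $\epsilon$ be sufficiently small. On some class of dimension at most $d$, every successful proper learner needs $\Omega(d/\epsilon^2)$ examples.*

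Thus, between the first two thresholds, an optimal proper learner must sometimes return a hypothesis that another one dominates. Both results are proved in Appendix B.

## 6 Discussion and Related Work

### 6.1 Related work

The closest work is AML, from which we take the model and the CoT information. Their lower bounds treat realizable data or a specified noisy channel. Joshi et al. (2025) introduced a PAC model of autoregressive CoT learning. Its realizable sample complexity was sharpened by Hanneke, Mehalel and Moran (2026), Li (2026), and Altabaa, Lafferty and Montasser (2026). Those upper bounds control the CoT risk, which in our setting need not be small for any hypothesis. Joshi et al. (2026) study traces from several sources, focusing on computational hardness.

Several ingredients are borrowed. The radius $1-e^{-I/2}$ and the second-moment argument behind it come from the Johnson bound (Johnson, 1962). Decoding to a list and then selecting with a little trusted data is the approach of list-decodable and semi-verified learning (Balcan, Blum and Vempala, 2008; Charikar, Steinhardt and Valiant, 2017). The update in Result 2 is due to Orseau, Lattimore and Legg (2017). Lemma 1 below is a list version of a standard channel coding converse (Verdú and Han, 1994). To our knowledge, the matching rates, the constant $J$, the critical window and the separations in Result 6 are new.

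### 6.2 Conclusion and future work

The CoT information, together with the CoT risk of the best hypothesis, determines the worst-case order of agnostic sample complexity. Several questions remain open. We have not resolved the windows around the first and last thresholds, or the exact dependence on $I$ when it shrinks with $\epsilon$. Our hard instances use traces of about $d$ bits and an unknown input distribution, so very short traces or a known marginal may allow better bounds. Our learners also need not be computationally efficient.

## References

- A. Altabaa, J. Lafferty, O. Montasser (2026). Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597.
- A. Altabaa, O. Montasser, J. Lafferty (2025). CoT information: Improved sample complexity under chain-of-thought supervision. arXiv:2505.15927.
- M. Anthony, P. Bartlett (1999). *Neural Network Learning: Theoretical Foundations.*
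- M.-F. Balcan, A. Blum, S. Vempala (2008). A discriminative framework for clustering via similarity functions. STOC.
- M. Charikar, J. Steinhardt, G. Valiant (2017). Learning from untrusted data. STOC.
- S. Hanneke, I. Mehalel, S. Moran (2026). Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A.*
- S. Johnson (1962). A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory.*
- N. Joshi et al. (2025). A theory of learning with autoregressive chain of thought. COLT.
- N. Joshi, R. Magen, N. Srebro, N. Tsilivis, G. Vardi (2026). Learning to think from multiple thinkers. arXiv:2604.24737.
- Z. Li (2026). The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.
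- L. Orseau, T. Lattimore, S. Legg (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. ALT.
- S. Verdú, T. S. Han (1994). A general formula for channel capacity. *IEEE Trans. Inform. Theory.*

## Appendix A. Proofs for Section 4: Upper Bounds

We use three standard facts, in which $C$ is universal and $d\ge1$.

**(F1) Uniform convergence** (Anthony and Bartlett, 1999). Over a class of sets of VC dimension at most $d$, empirical and true probabilities differ by at most $C\sqrt{(d+\ell)/n}$, with probability at least $1-\delta$.

This applies to the sets $A_g\cap A_h$, whose VC dimension is $O(d)$. For each *fixed* $f\in\mathcal H$, it also applies to the sets $\{x:g(x)=f(x)\}$, since they are the preimages of the $A_g$ under $x\mapsto(x,f(x))$.

**(F2) Packing** (Haussler, 1995). Under any probability measure, a class of VC dimension at most $d$ contains at most $e(d+1)(2e/r)^d\le(30/r)^d$ sets whose pairwise symmetric differences have measure at least $r$.

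**(F3) Selection** (Bernstein's inequality and a union bound). Given $M$ fixed predictors, the best with risk $R_0$, let $\lambda=\log(2M/\delta)$. With probability at least $1-\delta$, the empirical minimizer on $n$ examples has risk at most $R_0+C(\sqrt{R_0\lambda/n}+\lambda/n)$.

### A.1 Proof of Result 3

**The learner.** Split the data into samples $S_1,S_2$ of size $n$. Let $\hat P$ be the empirical measure of $S_1$, let $\hat a_h=\hat P(A_h)$, and let $g_1$ maximize $\hat a_h$. For each $k\ge1$, build two lists starting from $g_1$.

- *The list $B_k$.* Call $h$ eligible if $\hat P(A_h\cap A_g)<\hat a_h\hat a_g-\frac1{4k}$ for every $g$ already listed. While an eligible $h$ exists, append one with the largest $\hat a_h$.
- *The list $B'_k$.* Repeat $k-1$ times: append a hypothesis farthest from the current list in the distance $\hat P(A_g\triangle A_h)$.

If $B_k$ has $j\ge2$ members, then
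$$0\le\operatorname{Var}_{\hat P}\Big(\sum_{g\in B_k}\mathbf 1_{A_g}\Big)<\frac j4-\frac{j(j-1)}{4k},$$
so $j\le k$. Hence $G_k=B_k\cup B'_k$ has at most $2k$ members, and $G_1=\{g_1\}$.

Put $\pi_1=0$ and $\pi_k=\sqrt{2\log(8k^3/\delta)/n}$ for $k\ge2$. Minimize $\hat L^{\rm e2e}_{S_2}(g)+\pi_k$ over pairs $(k,g)$ with $g\in G_k$, and return the hypothesis $\hat h$ of a minimizing pair.

**Selection.** Condition on $S_1$. For $g\in G_k$, apply Hoeffding's inequality to the difference between the losses of $g$ and $g_1$. Its empirical mean is within $\pi_k$ of its true mean, except with probability $\delta/(4k^3)$. For $k=1$ the difference is identically zero. The total failure probability is at most $\sum_{k\ge2}\delta/(2k^2)\le\delta/2$. Outside this event,
$$L^{\rm e2e}(\hat h)\le L^{\rm e2e}(g)+2\pi_k\qquad\text{for all }k\text{ and all }g\in G_k.\tag{2}$$

**Coverage.** By (F1), with probability at least $1-\delta/2$, all sets $A_g\cap A_h$ have deviation at most $\tau$. Fix $h$ and $\epsilon$. If $P(A_g\cap A_h)>b$, then Definition 1 gives $L^{\rm e2e}(g)\le L^{\rm e2e}(h)+\epsilon$. We find such a $g\in G_k$ in each case.

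*Case $2a-1-b>4\tau$.* Since $P(A_{g_1})\ge a-2\tau$, we have $P(A_{g_1}\cap A_h)\ge2a-1-2\tau>b$. Take $k=1$.

*Case $a^2-b>4\tau$.* Take $k=\lceil1/(a^2-b)\rceil$. Because $B_k$ cannot be extended, it has a first member $g$ with $\hat P(A_g\cap A_h)\ge\hat a_g\hat a_h-\frac1{4k}$. Either $g=g_1$, or $h$ was eligible when $g$ was chosen. In both cases $\hat a_g\ge\hat a_h$, so
$$P(A_g\cap A_h)\ge\hat a_h^2-\tfrac1{4k}-\tau\ge a^2-\tfrac1{4k}-3\tau>b.$$

*Case $a-b>4\tau$.* Put $r=(a-b)/2$ and $k=\lceil(30/r)^d\rceil$. If $h$ were at distance at least $r$ from all of $B'_k$, then $B'_k\cup\{h\}$ would consist of $k+1$ hypotheses at pairwise distance at least $r$. This contradicts (F2). So some $g\in B'_k$ is within $r$ of $h$, and $P(A_g\cap A_h)\ge a-r-2\tau>b$.

Substituting these values of $k$ into (2) gives the three bounds. ∎

### A.2 Proof of Result 4

Here $\lesssim$ hides constants depending only on $c$. Take independent samples $S_1,S_2,S_3$ of size $n=C'(d\Psi+\ell/\epsilon^2)$, with $C'$ large. Put
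$$M=(30/c)^d,\qquad\tau=C\sqrt{(d+\log M+\ell)/n}.$$
Since $1\le\Psi\le\epsilon^{-2}$, we have $n\ge C'(d+\ell)\Psi$. We may therefore assume
$$\tau\le\min\{c/4,\ \Psi^{-1/2}/12\}.$$

**The learner.** On a given sample, say that $g$ *fits* if $A_g$ has empirical measure at least $\alpha-\tau$. Say that $g$ and $g'$ *collide* if they agree on more than a $\beta+\tau$ fraction of its inputs. Every hypothesis collides with itself.

If two hypotheses fit and do not collide, the symmetric difference of their sets has empirical measure at least $2(\alpha-\beta)-4\tau\ge c$. By (F2), a family of fitting, pairwise non-colliding hypotheses has at most $M$ members.

Choose a maximal such family $f_1,\dots,f_s$ on $S_1$. For $1\le k\le s$, let $F_k=\{f_1,\dots,f_k\}$. Let $F'_k$ be a maximal family that fits on $S_2$ and whose members collide on $S_2$ neither with each other nor with any member of $F_k$.

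Now fix $k$ to be the largest index with $|F'_k|\ge k$, or $k=0$ if there is none. Define
$$W=\begin{cases}F_s&\text{if }k=s,\\ F_{k+1}\cup F'_{k+1}&\text{if }k<s.\end{cases}$$
Then $|W|\le2k+1$.

If $k\ge1$, let $q(o\mid x)$ and $q'(o\mid x)$ be the fractions of $F_k$ and of $F'_k$ that output $o\in\mathcal Y\times\mathcal Z$ on $x$. Define the vote
$$V(x)\in\arg\max_o\ q(o\mid x)\,q'(o\mid x).$$
Return the candidate in $W\cup\{V\}$ with the least end-to-end error on $S_3$, omitting $V$ if $k=0$.

**The good event.** By (F1), with probability at least $1-\delta/2$, deviations are at most $\tau$ for all of the following sets:

- the sets $A_g\cap A_{g'}$ and $\{x:g(x)=h^\star(x)\}$, on both $S_1$ and $S_2$;
- the sets $\{x:g(x)=f_j(x)\}$ for $j\le s$, on $S_2$.

For the second item, condition on $S_1$ and take a union bound over $s\le M$ hypotheses. This item is the reason for using two samples: (F1) does not control agreement uniformly over pairs of hypotheses.

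On this event, $h^\star$ fits on both samples. By maximality it collides with some member of $W$, and that member is good.

**A long list gives an accurate vote.** Suppose $k\ge1$. For a fresh example, put $T=q((y,z)\mid x)$ and $T'=q'((y,z)\mid x)$. Each $f\in F_k$ has $P(A_f)\ge\alpha-2\tau$, and distinct members have $P(A_f\cap A_g)\le\beta+2\tau$. Hence $\mathbb ET\ge\alpha-2\tau$ and $\mathbb ET^2\le1/k+\beta+2\tau$. It follows that
$$\mathbb E(T-\alpha)^2\le r:=1/k-\Delta+6\tau.\tag{3}$$
The same bounds hold for $T'$. By Cauchy–Schwarz,
$$\mathbb E[TT']=\mathbb E[(T-\alpha)(T'-\alpha)]+\alpha\,\mathbb E[T+T']-\alpha^2\ge\alpha^2-r-4\tau.$$

Let $U=\sum_{o\ne(y,z)}q(o\mid x)q'(o\mid x)$. The mean of $TT'+U$ is the average of $P[f(x)=f'(x)]$ over $f\in F_k$ and $f'\in F'_k$, which is at most $\beta+2\tau$. Thus
$$\mathbb EU\le r-\Delta+6\tau\le2r.$$
The vote equals $(y,z)$ whenever $T>\alpha/2$, $T'>\alpha/2$ and $U<\alpha^2/4$. Markov's inequality gives
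$$L^{\rm e2e}(V)\le\frac{4r+4r+8r}{\alpha^2}=\frac{16r}{\alpha^2}.$$

**Selection.** Let $R_0$ be the least risk of a candidate, and put $b=\max\{6\tau-\Delta,0\}$. By (1), $R_0\le L^{\rm e2e}(h^\star)+\epsilon/2$. By the bound on the vote, $R_0\lesssim1/(k+1)+b$. This also holds trivially when $k=0$.

There are at most $2k+2$ candidates, so (F3) applies with confidence $1-\delta/2$ and
$$\lambda\lesssim\log(k+1)+\ell\lesssim d+\ell.$$
Since $b\le3$, we get $R_0\lambda\lesssim\ell+bd$. The loss from selection is therefore at most a constant times
$$\sqrt{(\ell+bd)/n}+\lambda/n.\tag{4}$$

If $\Delta\ge\epsilon^{2/3}$, then $\tau\le\Delta/12$. So $b=0$, and $r\ge0$ in (3) forces $k\le2/\Delta$. Thus $\lambda\lesssim\ell/\epsilon$.

If $\Delta<\epsilon^{2/3}$, then $\Psi\ge\epsilon^{-4/3}$ and $\tau\le\epsilon^{2/3}$. So $b\le7\epsilon^2\Psi$ and $\lambda/n\lesssim\epsilon^{4/3}/C'$.

In both cases (4) is $\lesssim\epsilon/\sqrt{C'}$. For large $C'$, the loss from selection is at most $\epsilon/2$. ∎

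## Appendix B. Proofs for Section 5: Lower Bounds

### B.1 Hiding an index

**Lemma 1.** *Let $P_1,\dots,P_N\ll Q$ be distributions on a finite set. Suppose that the law of $\log(dP_i/dQ)$ under $P_i$ is the same for all $i$, with mean $K>0$. Suppose that a procedure, given $m$ examples from $P_i$, outputs at most four indices, and that these include $i$ with probability at least $p$ for every $i$.*

(a) *If $N=2^d$, then $p\le3(mK+1)/d+4\cdot2^{-d/2}$. In particular, $p\ge7/8$ and $d\ge10$ imply $m\ge d/(7K)$.*

(b) *If this law and $p>0$ are fixed as $N\to\infty$, then $m\ge(1-o(1))\log N/K$.*

*Proof.* Let $\Lambda$ be the log-likelihood ratio of the whole sample. For $t>0$,
$$P_i^m(i\text{ is output})\le P_i^m(\Lambda>t)+e^t\,Q^m(i\text{ is output}).$$
Averaging over $i$ gives $p\le P_1^m(\Lambda>t)+4e^t/N$.

For (a), the negative part of $\Lambda$ has mean at most $\mathbb Ee^{-\Lambda}\le1$. So its positive part has mean at most $mK+1$. Apply Markov's inequality with $t=(d\log2)/2$.

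For (b), suppose $mK\le(1-2\zeta)\log N$ for a fixed $\zeta\in(0,1/2)$, and take $t=(1-\zeta)\log N$. The first term tends to zero by Chebyshev's inequality, and the second is $4N^{-\zeta}$. This contradicts $p>0$. ∎

**The construction.** Fix $4\epsilon\le\kappa<1$ and $0<\theta\le a\le1$, with either $\theta<1$ or $a=\theta=1$. Put $\gamma=4\epsilon/\kappa$. The input space is the disjoint union of *trace inputs* $u\in\{0,1\}^N$ and *answer inputs* $v\in\{\pm1\}^N$. For $j=1,\dots,N$, define
$$h_j(u)=\begin{cases}(1,0)&\text{if }u_j=1,\\(1,j)&\text{if }u_j=0,\end{cases}\qquad\quad h_j(v)=(v_j,j).$$
With $N=2^d$, this class has dimension at most $d$.

Under $P_i$, the observed trace is always $z=0$, and the rest of the example is drawn as follows.

- With probability $1-\kappa$, the input is a trace input with independent coordinates, and $y=1$. Coordinate $i$ has mean $a$, and the others have mean $\theta$.
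- With probability $\kappa$, the input is a uniform answer input, and $y=v_i$ with probability $(1+\gamma)/2$.

The reference law $Q$ is the same, except that all trace coordinates have mean $\theta$ and $y$ is uniform on answer inputs.

Under $P_i$, the hypothesis $h_i$ gives Bayes-optimal answers, and
$$P_i(A_{h_i})=(1-\kappa)a,\qquad P_i[h_j(x)=h_i(x)]=(1-\kappa)a\theta\quad(j\ne i).\tag{5}$$

A predictor $f$ has excess risk at least $\kappa\gamma\Pr_v[f(v)\ne v_i]=4\epsilon\Pr_v[f(v)\ne v_i]$. If this is at most $\epsilon$, then $\mathbb E_v[f(v)v_i]\ge1/2$. By Bessel's inequality, at most four indices satisfy this condition for a given $f$. So whenever the $P_i$ are admissible, a successful learner yields a procedure as in Lemma 1, with $p=1-\delta$ and
$$K=(1-\kappa)\,\mathrm{kl}(a\|\theta)+\kappa\,\mathrm{kl}\big(\tfrac{1+\gamma}2\big\|\tfrac12\big)\le\mathrm{kl}(a\|\theta)+16\epsilon^2/\kappa.\tag{6}$$

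### B.2 Proof of Result 5

**The confidence terms.** Take two inputs $x_0,x_1$ with masses $\beta$ and $1-\beta$, and two hypotheses with $h_\pm(x_0)=(1,0)$ and $h_\pm(x_1)=(\pm1,0)$. Let $z=0$ always, let $y=1$ at $x_0$, and let $y$ have mean $\pm\gamma$ at $x_1$. The better hypothesis has CoT risk $(1-\beta)(1-\gamma)/2$ and CoT information at least $I$. The wrong answer at $x_1$ costs $(1-\beta)\gamma$.

With $\gamma=1$, both distributions are admissible for every $\eta$. The sample misses $x_1$ with probability $\beta^m$. For $\epsilon<1-\beta$, success therefore requires $\beta^m/2\le\delta$, so $m=\Omega(\ell)$.

If $\eta\ge(1-\beta)/2$, we may instead take $\gamma=2\epsilon/(1-\beta)\le1/2$. The relative entropy between the two distributions is then $D\le3\gamma^2$. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $e^{-mD}/2$. Hence $m=\Omega(\ell/\epsilon^2)$.

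These bounds prove parts 1 and 2 for $d<10$. For $d\ge10$, it remains to obtain the terms involving $d$.

**Parameters for parts 1, 2 and 4.** Given $\kappa\le\eta$, set
$$a=\frac{\alpha}{1-\kappa},\qquad\theta=\min\{a,\ \beta/\alpha\}.$$
By (5), every $P_i$ is admissible. Since $\alpha>\beta$ in these parts, we have $\beta\le\theta<1$.

**Part 1.** If $\theta=a$, then $\mathrm{kl}(a\|\theta)=0$. Otherwise $\theta=\beta/\alpha$ lies in $[\beta,\beta/(\beta+c)]$, and
$$0<a-\theta=\Delta/\alpha+\kappa a\le(\Delta+\kappa)/\alpha.$$
Using $\mathrm{kl}(a\|\theta)\le(a-\theta)^2/(\theta(1-\theta))$ in (6) gives
$$K=O\big(\max\{\Delta+\kappa,0\}^2+\epsilon^2/\kappa\big).$$

If $\Delta>-\epsilon^{2/3}$, take $\kappa=\epsilon^{2/3}$. For small $\epsilon$ this is at most $\eta$, because $\eta\ge(1-\beta)/2$. Otherwise take $\kappa=|\Delta|$, which satisfies $|\Delta|<\alpha-\alpha^2\le\eta$. In both cases $\kappa\ge4\epsilon$ for small $\epsilon$, and $K=O(1/\Psi)$. Lemma 1(a) gives $m=\Omega(d\Psi)$.

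**Part 2.** Take $\kappa=4\epsilon$. Then $K\le\log(1/\theta)+4\epsilon\le I+1$, so Lemma 1(a) gives $m=\Omega(d)$.

**Part 3.** Take $a=\theta=1$ and $\kappa=1-\beta$, and delete every trace input except the all-ones vector. By (5), each $P_i$ is admissible, since $\beta\ge\alpha$. Each triple $(x,y,z)$ now lies either in all of the sets $A_h$ or in at most one. So no two triples are shattered, and the dimension is at most one. Since $K$ does not depend on $N$, Lemma 1(b) shows that no finite sample size works for all $N$.

**Part 4.** Take $\kappa=4\epsilon$. Here $\theta=\beta/\alpha$, so
$$K\le\mathrm{kl}\Big(\frac{\alpha}{1-4\epsilon}\,\Big\|\,\frac\beta\alpha\Big)+4\epsilon=J+O(\epsilon).$$
Apply Lemma 1(b). ∎

*Remark.* In part 1 with $\Delta\ge\epsilon^{2/3}$, every $h_j$ with $j\ne i$ has excess end-to-end risk $2\epsilon$ and excess CoT risk $(1-\kappa)(a-\theta)=\Theta(\Delta)$. The lower bound is then $\Omega(d/\mathcal I^{\rm ag}(\epsilon)^2)$. So the square in AML's agnostic bound cannot be removed in general.

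### B.3 Proof of Result 6

**Part 1.** Put $a'=(1+\beta)/2>\alpha$. Choose a constant $\kappa>0$ small enough that $a=\alpha/(1-\kappa)<a'$.

Use the construction of Appendix B.1 with $N=2^d$ and $i=1$, but replace the trace inputs by $x$ uniform on $[0,1]$. Let $h_1(x)=(1,0)$ for $x\le a$. For $j\ge2$, let $h_j(x)=(1,0)$ for $x\ge1-a'$. In all other cases let $h_j(x)=(1,j)$.

Then $L^{\rm CoT}(h_1)=\eta$, and $h_1$ agrees with each other hypothesis with probability at most $\max\{a+a'-1,0\}\le\beta$. So the distribution is admissible. Each $h_j$ with $j\ge2$ has excess end-to-end risk $2\epsilon$ and minimizes the CoT risk, so $\mathcal I^{\rm ag}(\epsilon)=0$.

The hypotheses $h_2,\dots,h_N$ share one empirical CoT risk. Its mean is smaller than that of $h_1$ by the constant $(1-\kappa)(a'-a)$. For $m\ge C$, it is strictly smaller than the empirical CoT risk of $h_1$ with probability at least $3/4$.

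The empirical end-to-end risks have the same joint law as under $P_1$ in the original construction with the same $\kappa$ and with both trace means equal to one. In that construction, consider the procedure that outputs the unique empirical end-to-end minimizer, if there is one. By symmetry, it recovers $i$ with the same probability under every $P_i$. Lemma 1(a), with $K\le16\epsilon^2/\kappa$, bounds this probability by $1/4$ when $d\ge C$ and $m\le cd/\epsilon^2$.

So, with probability at least $1/2$, some $h_j$ with $j\ge2$ has strictly smaller empirical CoT risk than $h_1$ and no larger empirical end-to-end risk. Then $h_1$ is dominated, and every undominated hypothesis has excess risk $2\epsilon$.

**Part 2.** Let $\mathcal X=\{0,1\}^N$ with $N=2^d$. Set $h_j(u)=(1,0)$ if $u_j=1$, and $h_j(u)=(-1,j)$ otherwise. The observed pair is always $(y,z)=(1,0)$.

Under $P_i$, the coordinates are independent. Coordinate $i$ has mean $\alpha$, and the others have mean $\alpha-2\epsilon$. Both risks of $h_i$ equal $\eta$. Every other hypothesis has excess end-to-end risk $2\epsilon$ and agrees with $h_i$ with probability $\alpha(\alpha-2\epsilon)\le\beta$.

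Thus $P_i$ is admissible, and a successful proper learner must identify $i$. Let $Q$ give every coordinate mean $\alpha-2\epsilon$. Lemma 1(a) applies with $K=\mathrm{kl}(\alpha\|\alpha-2\epsilon)=O(\epsilon^2)$ and gives $m=\Omega(d/\epsilon^2)$. ∎
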